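# Prior-Free Local Information Privacy: The Optimal Number of Secret Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local information privacy (LIP) improves on local differential privacy (LDP) by tuning the mechanism to a prior. Its guarantee depends on that prior being right, and a fixed channel that satisfies ε-LIP for all priors is simply ε-LDP. We show that this obstacle disappears when the user holds fresh independent samples from the true prior that the adversary does not see. Any ε-LIP mechanism designed for a nominal prior, on a discrete or continuous alphabet, can be converted into one that satisfies pure ε-LIP for every true prior. When the nominal prior is correct, the converted mechanism acts like the original, except that with probability α its output is replaced by an independent copy. We determine the worst-case number of samples needed, up to absolute constants, for every ε > 0 and every α below an absolute constant. For fixed ε it is Θ(1/α), regardless of the alphabet. In comparison, selecting a public channel from the samples requires Ω(1/α²) of them, even if privacy may fail with probability 1/4. The saving relies on the two-sided form of LIP: for pointwise maximal leakage with fixed ε, the answer is Θ(1/(α² ln(1/α))).**

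***Index Terms*— Local information privacy, unknown prior, sample complexity, information-theoretic privacy.**

## I. Introduction

Context-aware privacy uses knowledge of the data distribution to reduce noise. Information privacy [2] and its local version, LIP, require the posterior of the data to stay within a factor $e^{\pm\epsilon}$ of the prior. Jiang, Seif, Tandon and Li [1] developed the basic theory of LIP and demonstrated its utility advantage over LDP. However, a user seldom knows the prior exactly. It may be an estimate, and it may come from the very curator whom the user distrusts.

Two responses appear in [1]. The first is to protect against all priors, but this is equivalent to LDP [1, Cor. 2], so the advantage is lost. The second is to estimate the prior [1, Cor. 7]. The resulting guarantee has a failure probability, and its error depends on the alphabet size and the smallest prior mass. Related work also follows the second route. Diaz et al. [3] obtain high-probability $O(n^{-1/2})$ bounds from $n$ samples for several average leakage measures. Grosse et al. [4] design mechanisms for pointwise maximal leakage (PML) [5] over a confidence ball around the empirical distribution. Checking a privacy claim is costly too: for differential privacy, the cost is at least quadratic in the inverse precision [6].

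This leaves a basic question. Can one keep the utility of a known prior under a guarantee that, like LDP, holds exactly whatever the prior is?

Our starting point is the sampling mechanism of [1, Eq. (20)], which sometimes replaces the data by a fresh draw from the prior. It needs only a hidden sample, and the channel that the adversary faces changes with the true prior automatically. The equivalence with LDP concerns fixed channels and therefore does not apply. We determine how many hidden samples are needed to give this self-correcting behavior to an arbitrary LIP mechanism.

Related ideas exist in other models. Fresh samples stand in for a known distribution in Bayesian persuasion [7] and yield exact incentive constraints through Bernoulli factories [8]. Coupled-worlds privacy [9] exploits the adversary's uncertainty about other records. Privacy wrappers [10] provide privacy for every untrusted function and accuracy for well-behaved ones. To our knowledge, neither the problem below nor its rates have appeared before.

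### A. Contributions

(1) We define *prior-free* LIP, in which the user has $m$ secret i.i.d. samples from the true prior. We find, up to absolute constants, the least $m$ that suffices to emulate every LIP mechanism with a small loss α under its nominal prior (Theorem 1). For fixed ε, the optimal loss is of order $1/m$.

(2) We show that neither public samples nor the one-sided PML constraint allow this rate (Theorems 2 and 3).

(3) We show that the nominal prior need not be exact. For fixed ε and bounded distortion, $O(1/\Delta)$ samples give distortion within $O(\Delta)$ of the known-prior optimum whenever the nominal prior is within total variation distance Δ of the truth. Privacy holds at any distance (Theorem 4).

(4) We give three explicit mechanisms, which together attain the bound. The main one tests the prior secretly and uses the test's false alarms as noise that the original mechanism would have added anyway.

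### B. Paper Organization

Section II presents the model, the main theorem and the comparisons. Section III gives properties of prior-free LIP. Section IV constructs the mechanisms, and Section V gives the converse. Section VI concludes. The longer proofs are in the appendices.

## II. Prior-Free LIP and Relationships With Existing Privacy Notions

### A. Background on Privacy Definitions

The alphabets $\mathcal X,\mathcal Y$ are standard Borel spaces. For a prior $P$, write $Pf=\int f\,dP$, and let $PW$ be the output law of a channel $W$. Set
$$b=e^{\epsilon},\qquad a=e^{-\epsilon},\qquad p=\frac1{1+b}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A subscript ε allows dependence on ε only.

*Definition 1 (LIP [1], PML [5]):* A channel $W$ satisfies ε-LIP for $P$ if, for all $x$ and all events $E$,
$$a\,PW(E)\le W(E|x)\le b\,PW(E).$$
It satisfies ε-PML for $P$ if the upper inequality holds.

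Requiring this only for $P$-almost every $x$ would change none of our results. A given channel can be reset to $PW$ on a null set, and our converses need only priors of full support.

### B. Prior-Free Local Information Privacy

The user holds $X\sim P$ and reference samples $Z=(Z_1,\dots,Z_m)\sim P^m$, independent of $X$. The user releases $Y\sim K(\cdot|X,Z)$, where the kernel $K$ does not depend on $P$. The adversary knows $P$ and $K$ and observes only $Y$. The channel from $X$ to $Y$ is therefore
$$K_P(\cdot|x)=\mathbb E_{Z\sim P^m}K(\cdot|x,Z).$$

*Definition 2 (Prior-Free LIP):* $K$ is *prior-free ε-LIP* if $K_P$ satisfies ε-LIP for $P$, for every $P$.

*Definition 3 (Emulation):* Let $M$ satisfy ε-LIP for a nominal prior $P_0$, and let $Q=P_0M$. Then $K$ *emulates $(P_0,M)$ with loss α* if
$$K_{P_0}=(1-\alpha)M+\alpha Q.\tag{1}$$
Let $m^*(\epsilon,\alpha)$ be the least $m$ such that every such pair, on all alphabets, has a prior-free ε-LIP emulation with loss α using $m$ samples.

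Under (1), the advantage of $M$ over an independent draw from $Q$ is multiplied by exactly $1-\alpha$, for all bounded distortion measures at once. Our main result is the following.

**Theorem 1 (Optimal Number of Secret Samples):** *There is an absolute constant $\alpha_0>0$ such that, for all $\epsilon>0$ and $0<\alpha\le\alpha_0$,*
$$m^*(\epsilon,\alpha)\asymp\Psi(\epsilon,\alpha):=\begin{cases}\dfrac1{\sqrt\alpha}+\dfrac1{\alpha\ln(e/\epsilon)},&\epsilon\le1,\\[3mm]\dfrac{e^\epsilon}{\alpha}+\dfrac{e^\epsilon}{\epsilon\,\alpha\,(\alpha+e^{-\epsilon})},&\epsilon>1.\end{cases}$$
*In particular, $m^*(\epsilon,\alpha)=\Theta_\epsilon(1/\alpha)$.*

The upper bound is proved in Section IV and the lower bound in Section V.

### C. Comparison With Other Privacy Notions

*Example 1:* Let $P_0=\mathrm{Bern}(p)$, and let the binary channel $M^\circ$ have $M^\circ(1|1)=bp$ and $M^\circ(1|0)=ap$. Then $Q=\mathrm{Bern}(p)$, and $M^\circ$ satisfies ε-LIP for $P_0$. A binary channel with $f_x=\Pr(Y=1|X=x)$ has
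$$\Pr(Y\ne X)=p(1-G),\qquad G=f_1-bf_0.$$
Thus $M^\circ$ has error $2p^2$. Every ε-LDP channel has $G\le0$, so it does no better than the blind guess, whose error is $p$.

Call a binary channel *α-accurate* if its error under $P_0$ is at most that of $(1-\alpha)M^\circ+\alpha Q$. Equivalently,
$$G\ge(1-2\alpha)p(b-1).\tag{2}$$

*1) Prior-Free LIP vs. LDP:* With no samples, Definition 2 is ε-LDP. We have $m^*(\epsilon,\alpha)=0$ exactly when $\alpha\ge1/2$. Sufficiency follows from Lemma 1 below, because $g\le1$ there. For $\alpha<1/2$, the output 1 of $(1-\alpha)M^\circ+\alpha Q$ has likelihood ratio greater than $b$. So Theorem 1 describes how the loss falls from $1/2$ under LDP to zero under a known prior.

*2) Secret vs. Public Samples:* The usual approach selects a channel from the samples and requires that channel itself to be private.

**Theorem 2:** *Let $\alpha\le1/20$, and let a procedure select a binary channel from $m$ samples. Suppose that under every prior, the selected channel satisfies ε-LIP for that prior with probability at least $3/4$. Suppose also that under $\mathrm{Bern}(p)$, it is both ε-LIP and α-accurate with probability at least $3/4$. Then $m\ge e^\epsilon/(50\alpha^2)$.*

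This covers an auditor who either approves the proposed channel or falls back to a safe one. For fixed ε, enforcing LIP is therefore quadratically cheaper than checking it. The proof is in Appendix E.

*3) LIP vs. PML:* Define $m^*_{\rm PML}$ by replacing LIP with PML in Definitions 2 and 3.

**Theorem 3:** *For fixed $\epsilon>0$, as $\alpha\to0$,*
$$m^*_{\rm PML}(\epsilon,\alpha)=\Theta_\epsilon\!\left(\frac1{\alpha^2\ln(1/\alpha)}\right).$$

The proof is in Appendix F.

## III. Properties of Prior-Free LIP

### A. Repair by Decoys

Fix $(P_0,M)$ and write $M(dy|x)=\ell_y(x)Q(dy)$. We may choose a jointly measurable version with $a\le\ell_y(x)\le b$ and $P_0\ell_y=1$ everywhere. Write
$$\ell_y=a+(b-a)v_y,\qquad 0\le v_y\le1.$$
Then $P_0v_y=p$ for all $y$, and $\int v_y(x)Q(dy)=p$ for all $x$. For the true prior $P$, define
$$q_y=Pv_y,\qquad g(q)=\max\left\{\frac{p-q}{p},\frac{q-p}{1-p}\right\}\in[0,1].$$

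Call a function $f$ *admissible* if $aPf\le f\le bPf$ everywhere. Admissible functions form a convex cone containing the nonnegative constants. A channel whose $Q$-densities $f_y(\cdot)$ are all admissible satisfies ε-LIP for $P$.

**Lemma 1:** *If $c\ge g(q_y)$, then $\ell_y+c$ is admissible.*

*Proof:* Let $\mu=P\ell_y=1+(b-a)(q_y-p)$. It suffices that $b+c\le b(\mu+c)$ and $a+c\ge a(\mu+c)$. These rearrange to $c\ge(p-q_y)/p$ and $c\ge(q_y-p)/(1-p)$. ∎

Thus a wrong prior can be repaired by outputting $y$ a little more often, independently of $X$. We call such outputs *decoys*. The amount needed depends on $P$ only through the scalar $q_y$, which is why the alphabet size plays no role.

**Lemma 2:** *Suppose $K$ is prior-free and $K_{P_0}$ has density $t\ell_y(x)+d_y$, where $t$ is constant and $d_y\le\alpha<1$. Then a prior-free emulation with loss α exists with the same number of samples.*

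*Proof:* Integration gives $t=1-\int d_y\,dQ\ge1-\alpha$. Run $K$ with probability $\theta=(1-\alpha)/t$. Otherwise, draw from the density proportional to $\alpha-\theta d_y\ge0$, whose integral is $1-\theta$. This gives (1), and mixing with a fixed output law preserves privacy. ∎

### B. Transferability

For a measurable distortion $D:\mathcal X\times\mathcal Y\to[0,1]$, let $D^*(P)$ be the infimum of $\mathbb E D(X,Y)$ over channels that satisfy ε-LIP for $P$.

**Theorem 4:** *For every $P_0$, $D$ and $\Delta\in(0,1)$, there is a prior-free ε-LIP mechanism with $O_\epsilon(1/\Delta)$ samples whose expected distortion is at most $D^*(P)+O_\epsilon(\Delta)$ under every $P$ with $D_{TV}(P,P_0)\le\Delta$.*

The proof is in Appendix G. For example, suppose that $\mathcal X$ is finite and $P_0$ is estimated from $n_0\gg|\mathcal X|$ independent public samples, so that Δ is typically of order $\sqrt{|\mathcal X|/n_0}$. Then $O_\epsilon(\sqrt{n_0/|\mathcal X|})$ secret samples suffice. A bad estimate can now harm utility, but not privacy.

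## IV. Prior-Free LIP Mechanisms

### A. A Secret Test

To *test* an output $y$, take $Ln$ reference samples and turn each $Z_i$ into a bit with mean $v_y(Z_i)$. These bits are i.i.d. $\mathrm{Bern}(q_y)$. Split them into $L$ blocks of size $n$.

Each block votes on whether its sum is above or below an integer median ν of $\mathrm{Bin}(n,p)$. Ties are randomized so that the vote is fair when $q_y=p$. The test raises an *alarm* if all $L$ votes agree.

Let $\rho(q)$ be the probability of an "above" vote. Put $\kappa(q)=|2\rho(q)-1|$, $u=2^{1-L}$ and $\sigma^2=np(1-p)$. The alarm probability is
$$\beta(q)=\frac u2\left[(1+\kappa)^L+(1-\kappa)^L\right]=u\sum_{j\ge0}\binom L{2j}\kappa^{2j}.\tag{3}$$
In particular, $\beta(q)\ge\beta(p)=u$.

**Lemma 3:** *There is an absolute constant $C_1\ge1800$ such that the following hold for all $p\in(0,1)$ and $q\in[0,1]$.*

1. *If $\sigma\ge C_1$, then $\kappa(q)\ge w/(2+w)$, where $w=\sigma g(q)/25$.*
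2. *If $L\ge4$, $0<\eta\le u$ and $\sigma\ge C_1/(L\sqrt{u\eta})$, then $\beta(q)\ge u-\eta+g(q)/2$.*

The proof is in Appendix A.

### B. Mechanism for a Fixed Budget

Take $L,\eta$ as in part 2 of Lemma 3, with the least $n$ that it allows. For an integer $J$, put
$$\beta_*=u-\eta,\qquad\gamma=1-(1-\beta_*)^J,$$
and assume $\gamma\le\min\{a,1/2\}$.

> **Mechanism A.** Draw $J$ independent candidates from $Q$ and test each on its own batch of samples. Output the first candidate that raises an alarm. If there is none, output a draw from
> $$M^\gamma(\cdot|X)=\frac{M(\cdot|X)-\gamma Q}{1-\gamma}.$$

The lower LIP constraint $M\ge aQ$ makes $M^\gamma$ a valid channel. Splitting off a data-independent component in this way is the Doeblin, or privacy blanket, decomposition [11]. Here we remove that component and let the false alarms put it back.

For fixed ε, the test can therefore have a constant false-alarm rate at almost no cost. With $m$ samples, its alarm probability rises by about $m(q-p)^2$ near $p$. Since
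$$\eta+m(q-p)^2\ge2\sqrt{\eta m}\,|q-p|,$$
a margin η of order $1/m$ supplies all the decoys that Lemma 1 requires. This works even for deviations far too small to detect reliably.

**Proposition 1:** *For all $\epsilon>0$ and $\alpha\in(0,1)$,*
$$m^*(\epsilon,\alpha)\lesssim\frac{b}{\alpha(\alpha+a)\ln\frac4{\alpha+a}}.$$

*Proof:* Let $\beta_y=\beta(q_y)$ and $\bar\beta=\int\beta_y\,dQ\ge\beta_*$. Under $P$, the channel has density
$$f_y=t(\ell_y-\gamma)+\beta_y\sum_{j=0}^{J-1}(1-\bar\beta)^j,\qquad t=\left(\frac{1-\bar\beta}{1-\beta_*}\right)^J.\tag{4}$$
Put $H=\sum_{j<J}(1-\beta_*)^j$. Then $\gamma=H\beta_*$ and $H\ge J(1-\gamma)\ge J/2$. Also $(1-\bar\beta)^j\ge t(1-\beta_*)^j$ for $j<J$. Hence $f_y=t\ell_y+d_y$, where
$$d_y\ge tH(\beta_y-\beta_*)\ge\frac J4\,t\,g(q_y).\tag{5}$$
Take $J=4$. Lemma 1 then gives ε-LIP for every $P$. Under $P_0$, every $\beta_y$ equals $u$, so $d_y=1-t\le2J\eta$.

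It remains to choose $u$, a power of two, and η.

- If $\alpha\le a/2$, take $u\in(a/16,a/8]$ and $\eta=\alpha/8$. Then $\eta\le u$ and $\gamma\le4u\le a/2$.
- Otherwise, take $u=\eta\in(\alpha/16,\alpha/8]$. Then $\gamma=0$.

In both cases $L\ge4$, Lemma 2 applies, $u\asymp\alpha+a$ and $\eta\asymp\alpha$. The number of samples is $4Ln\lesssim b/(Lu\eta)$, as claimed. ∎

*Remark 1:* The reference samples are individually protected too. For fixed ε and $\alpha\to0$, under every prior, the output of Mechanism A satisfies $O_\epsilon(\sqrt\alpha)$-LIP with respect to any single $Z_i$. See Appendix G.

### C. Mechanism for a Large Budget

When ε is large, one sample has little influence on the test of a random candidate. Many candidates can then share one batch. Let
$$L=\left\lceil\min\{\epsilon/10,\,48/\alpha\}\right\rceil,\qquad J=\alpha/u,$$
and take the least $n$ with $\sigma\ge49C_1/(\alpha L)$.

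> **Mechanism B.** Draw a Poisson($J$) number of independent candidates from $Q$. Test all of them on the same batch, using independent coins. Output the first candidate that raises an alarm. If there is none, run $M$.

**Proposition 2:** *There is an absolute constant $\epsilon_1$ such that, if $\epsilon\ge\epsilon_1$, $\alpha\in(0,1)$ and $\ln(12/\alpha)\le\epsilon/40$, then*
$$m^*(\epsilon,\alpha)\lesssim\frac b\alpha+\frac b{\epsilon\alpha^2}.$$

The proof is in Appendix B.

### D. Mechanism for a Small Budget

When ε is small, $h_y=\ell_y-1$ is small. It can be multiplied by a large signed estimator without making any probability negative.

Let $T$ be a polynomial with $0\le T\le1/(1+g)$ on $[0,1]$ and $T(p)$ close to 1. From three independent batches, form unbiased estimators $\hat T^{(i)}_y$ of $T(q_y)$. Put $\bar T^{(i)}=\int\hat T^{(i)}_y\,dQ$.

> **Mechanism C.** On input $x$, draw the output from the $Q$-density
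> $$1+\bar T^{(1)}\bar T^{(2)}\left(\hat T^{(3)}_yh_y(x)-\int\hat T^{(3)}_{y'}h_{y'}(x)\,Q(dy')\right).\tag{6}$$

**Proposition 3:** *If $\epsilon\le1/144$ and $\alpha\in(0,1)$, then*
$$m^*(\epsilon,\alpha)\lesssim\frac1{\sqrt\alpha}+\frac1{\alpha\ln(1/\epsilon)}.$$

The estimators are constructed in Appendix C, and the proof is in Appendix D.

*Proof of the upper bound in Theorem 1:* Use Proposition 3 if $\epsilon\le1/144$. Use Proposition 2 if its hypotheses hold; they imply $\alpha\ge a$. In the remaining cases, either $1/144<\epsilon<\epsilon_1$, or $\epsilon\ge\epsilon_1$ and $\ln(12/\alpha)>\epsilon/40$. Either way $\ln(4/(\alpha+a))\gtrsim1+\epsilon$, and Proposition 1 gives $m^*\lesssim\Psi$. ∎

## V. A Matching Converse

The lower bound already holds for binary data, and even if we ask only for small Hamming distortion in place of (1).

**Proposition 4:** *Let $\alpha\le\alpha_0$. Suppose that a mechanism $K$ with binary input and output uses $m$ samples and is prior-free ε-LIP. If $K_{\mathrm{Bern}(p)}$ is α-accurate, then $m\gtrsim\Psi(\epsilon,\alpha)$.*

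An emulation of Example 1 is α-accurate, so this completes Theorem 1. The proof is in Appendix E. The idea is that the upper and lower LIP constraints meet in a corner at $\mathrm{Bern}(p)$. An accurate mechanism must turn sharply there as the prior varies, and $m$ samples limit its curvature.

## VI. Conclusion

With secret samples, the prior in LIP can be treated as untrusted advice: utility depends on its accuracy, while privacy does not. We determined the worst-case number of samples up to absolute constants, for every budget and all sufficiently small losses. The guarantee concerns one release, and it requires samples that follow the true prior, are independent of the data, and stay hidden. The constants have not been optimized. Their exact values, and the cost of reusing samples across releases, remain open.

## Appendix A: Proof of Lemma 3

*Part 1.* Let $B$ be a block sum. A median lies within one standard deviation of the mean, so $|\nu-np|\le\sigma$. The standard normal tail at 2 exceeds $0.022$, and the Berry–Esseen error is $O(1/\sigma)$ uniformly in $p$. For $C_1$ large, both $\{B\ge\nu+\sigma\}$ and $\{B\le\nu-\sigma\}$ therefore have probability at least $0.02$ under $p$.

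Let $p<q<1$ and $\lambda=\ln\frac{q(1-p)}{p(1-q)}$. Then $\lambda\ge\ln\frac{1-p}{1-q}\ge g(q)$. The likelihood ratio of $q$ to $p$ is proportional to $e^{\lambda(B-\nu)}$, so
$$\frac{\rho(q)}{1-\rho(q)}=\frac{\mathbb E_p[e^{\lambda(B-\nu)};\text{above}]}{\mathbb E_p[e^{\lambda(B-\nu)};\text{below}]}\ge\frac{1/2+0.02\lambda\sigma}{1/2}\ge1+w.$$
This gives $\kappa\ge w/(2+w)$. The case $q<p$ is symmetric, and the endpoints follow by continuity.

*Part 2.* Since $L\sqrt{u\eta}\le Lu\le1$, part 1 applies. By (3), $\beta-u\ge uL^2\kappa^2/4$.

- If $w\le1$, then $\kappa\ge w/3$. Hence $\beta-u\ge uL^2\sigma^2g^2/22500\ge g^2/(16\eta)\ge g/2-\eta$.
- If $1\le w\le4L$, then $\beta-u\ge uL^2/36$. Also $g\le100L/\sigma\le100L^2u/C_1\le uL^2/18$.
- If $w\ge4L$, the likelier vote has probability at least $1-1/(4L)$. Hence $\beta\ge3/4\ge u+g/2$. ∎

## Appendix B: Proof of Proposition 2

Since $\alpha L\le49$, we have $\sigma\ge C_1$. The number of samples is $m=Ln\lesssim b/(\alpha^2L)$, which is the claimed bound. The hypothesis and $48/\alpha\ge4\ln(12/\alpha)$ give $L\ge4\ln(12/\alpha)$.

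Let $\phi_y(Z)$ be the alarm probability given the batch, so that $\mathbb E\phi_y=\beta_y:=\beta(q_y)$. Put $\bar\phi=\int\phi_y\,dQ$ and $A=e^{-J\bar\phi}$. By Poisson thinning, the channel has density $t\ell_y+d_y$, where
$$t=\mathbb EA,\qquad d_y=\mathbb E\left[\phi_y\frac{1-A}{\bar\phi}\right].$$
The fraction, read as $J$ when $\bar\phi=0$, lies between $JA$ and $J$. Under $P_0$ this gives $d_y\le Ju=\alpha$. By Lemmas 1 and 2, it remains to prove $d_y\ge t\,g(q_y)$ under every $P$.

Replacing one sample $z$ by $z'$ changes $\phi_y$ by at most $v_y(z)+v_y(z')$. It therefore changes $\bar\phi$ by at most $2p$. Put $V=J(\bar\phi-\mathbb E\bar\phi)$. The bounded differences inequality [12] gives
$$\mathbb Ee^{\lambda V}\le e^{\lambda^2\Sigma/2}\quad(\lambda\in\mathbb R),\qquad\Sigma=mp^2J^2.$$
Moreover, $L\Sigma\lesssim4^{L-1}/b\le4^{\epsilon/10}e^{-\epsilon}$. Choose $\epsilon_1$ so that $L\Sigma\le1$.

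Hölder's inequality and $\beta_y\ge2^{-L}$ give
$$\mathbb E[\phi_ye^V]\le\beta_y^{1-1/L}e^{L\Sigma/2}\le2\sqrt e\,\beta_y.$$
By Cauchy–Schwarz, $\beta_y^2\le\mathbb E[\phi_ye^V]\,\mathbb E[\phi_ye^{-V}]$. Also $\mathbb Ee^{-V}\le\sqrt e$. Therefore
$$\frac{d_y}t\ge J\,\frac{\mathbb E[\phi_ye^{-V}]}{\mathbb Ee^{-V}}\ge\frac{J\beta_y}{2e}\ge\frac{\alpha}{12}\bigl(1+\kappa(q_y)\bigr)^L.$$

Apply part 1 of Lemma 3. If $w\le1$, the right side is at least $\alpha Lw/36=\alpha L\sigma g/900\ge g$. If $w\ge1$, it is at least $(\alpha/12)(4/3)^L\ge(\alpha/12)e^{L/4}\ge1\ge g$. ∎

## Appendix C: Polynomials and Unbiased Estimators

For $\zeta\in\mathbb C$, define $\tau(\zeta)\ge0$ by $|\zeta|+|1-\zeta|=\cosh\tau(\zeta)$. For a polynomial $T$, let $\|T\|_\tau$ be its maximum modulus on the ellipse $\tau(\zeta)=\tau$. In particular, $\|T\|_0=\max_{[0,1]}|T|$.

These ellipses are the images of the circles $|\omega|=e^\tau$ under $\zeta=\frac12+\frac14(\omega+\omega^{-1})$. We use two classical facts:

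- $\ln\|T\|_\tau$ is convex in τ (Hadamard's three-circles theorem).
- $\|T\|_\tau\le e^{N\tau}\|T\|_0$ if $\deg T\le N$ (Bernstein's inequality).

For $\theta\in(0,1)$, add the inequality $|\zeta|\le(|\zeta|^2+\theta^2)/(2\theta)$ to its analogue for $1-\zeta$ and $1-\theta$. This gives $\cosh\tau(\zeta)\le1+|\zeta-\theta|^2/(2\theta(1-\theta))$, and hence
$$\tau(\zeta)\le\frac{|\zeta-\theta|}{\sqrt{\theta(1-\theta)}}.\tag{7}$$

Bounds like the next one, with a prefactor growing in the degree, appear in [13]. We need a constant prefactor.

**Lemma 4:** *Let $T$ be a real polynomial with $\deg T\le N\le n$ and $\|T\|_0\le1$. Then $T(q)$ has an unbiased estimator from $n$ i.i.d. $\mathrm{Bern}(q)$ bits whose absolute value is at most $\sqrt2\exp(e^3N^2/n)$.*

*Proof:* Let $e_j$ be the $j$th elementary symmetric polynomial. For any fixed θ, the estimator
$$\hat T=\sum_{j=0}^N\frac{T^{(j)}(\theta)}{j!}\,\frac{e_j(B_1-\theta,\dots,B_n-\theta)}{\binom nj}$$
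is unbiased and depends only on $\sum_iB_i$. Such an estimator is unique, because the Bernstein basis is linearly independent. So $\hat T$ does not depend on θ, and we may bound each of its values by taking $\theta=\sum_iB_i/n$.

If $\theta\in\{0,1\}$, the value is $T(\theta)$. Otherwise, put $\varsigma^2=\theta(1-\theta)$. The inequality
$$|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)\tag{8}$$
gives $|\prod_i(1+\zeta(B_i-\theta))|\le e^{n\varsigma^2|\zeta|^2/2}$. By (7), $|T(\zeta)|\le e^{N|\zeta-\theta|/\varsigma}$. For $j\ge1$, Cauchy's estimates with radii $\sqrt{j/(n\varsigma^2)}$ and $j\varsigma/N$ give
$$|e_j|\le\left(\frac{en\varsigma^2}j\right)^{j/2},\qquad\frac{|T^{(j)}(\theta)|}{j!}\le\left(\frac{eN}{j\varsigma}\right)^j.$$
Put $A=e^3N^2/n$. Since $\binom nj\ge(n/j)^j$, the $j$th term has absolute value at most $(A/j)^{j/2}\le\sqrt{A^j/j!}$. By Cauchy–Schwarz,
$$|\hat T|\le\Big(\sum_{j\ge0}2^{-j}\Big)^{1/2}\Big(\sum_{j\ge0}\frac{(2A)^j}{j!}\Big)^{1/2}=\sqrt2\,e^A.\qquad∎$$

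## Appendix D: Proof of Proposition 3

*The polynomial.* Put $\eta=\alpha/3$, and let $k$ be the least odd integer with $k\ge5/\sqrt\eta$. The relation $F(\sin\varphi)=\sin(k\varphi)/(k\sin\varphi)$ defines a polynomial of degree $k-1$ with $F(0)=1$. Consider the classical identity
$$\frac{k^2}{\sin^2k\varphi}=\sum_{j=0}^{k-1}\frac1{\sin^2(\varphi+j\pi/k)}.$$
At least two of the angles lie within $\pi/k$ of $\pi\mathbb Z$. So some term with $j\ne0$ is at least $k^2/\pi^2$, and
$$F(\xi)^2\le\frac1{1+k^2\xi^2/10}\qquad(|\xi|\le1).$$

Set $T(q)=(1-\eta)F(q-p)^2$, of degree $N=2k-2\lesssim\alpha^{-1/2}$. Let $\xi=q-p$. Since $1/3\le p\le1/2$, we have $g(q)\le3|\xi|$, and thus
$$(1-\eta)(1+g(q))\le1-\eta+3|\xi|\le1+\frac{9\xi^2}{4\eta}\le1+\frac{k^2\xi^2}{10}.$$
Hence $0\le T\le1/(1+g)$ on $[0,1]$.

*Validity of (6).* Use three batches of size $n=\max\{N,\lceil6e^3N^2/\ln(1/\epsilon)\rceil\}$, which gives the claimed sample count. Let $\hat T^{(i)}_y$ be the conditional mean, given batch $i$, of the estimator in Lemma 4 applied to bits with means $v_y(Z_j)$. It is unbiased for $T(q_y)$ and bounded by $\Gamma=\sqrt2\,\epsilon^{-1/6}$.

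Expression (6) integrates to 1. Since $|h_y|\le b-1\le2\epsilon$, it is at least $1-4\epsilon\Gamma^3\ge1-12\sqrt\epsilon\ge0$.

*Privacy.* Put $t_y=T(q_y)$ and $\bar t=\int t_y\,dQ\in[0,1]$. The batches are independent and $\int h_y\,dQ=0$, so the mean of (6) is
$$f_y=\bar t^{\,2}(t_yh_y+1)+\bar t^{\,2}\int(1-t_{y'})(h_{y'}+2)\,Q(dy')+\left[1-\bar t^{\,2}(3-2\bar t)\right].$$
By Lemma 1, $h_y+1+g(q_y)$ is admissible. The first term is therefore admissible because $t_y(1+g(q_y))\le1$, and the second because $g\le1$. The last term is the constant $(1-\bar t)^2(1+2\bar t)\ge0$. So $f_y$ is admissible for every $P$.

*Loss.* Under $P_0$, we have $f_y=t\ell_y+1-t$ with $t=(1-\eta)^3\ge1-\alpha$. Apply Lemma 2. ∎

## Appendix E: Proofs of Theorem 2 and Proposition 4

For a binary channel, define $s=b^2f_0-f_1$.

**Lemma 5:** *Let $\alpha\le1/20$ and $0\le\delta<1$.*

1. *If the channel satisfies ε-LIP for some prior, then $0\le s\le b^2-a^2$.*
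2. *If it satisfies ε-LIP for $\mathrm{Bern}(p)$ and is α-accurate, then $s\le2\alpha(b-1)$, $f_1\ge0.45$ and $f_0\le a(p+2\alpha)$.*
3. *If it satisfies ε-LIP for $\mathrm{Bern}(p-p\delta)$, then $s\ge\delta(b-1)f_1$.*

*Proof:* LIP implies $a^2f_0\le f_1\le b^2f_0$, which gives part 1.

For part 2, note that
$$f_0=\frac{G+s}{b(b-1)},\qquad f_1=\frac{bG+s}{b-1}.$$
The lower LIP constraint at input 1 and output 0 is $b(1-f_1)\ge1-pf_1-(1-p)f_0$. After substitution, it reads
$$(b^2-1)G+(b-2p)s\le(b-1)^2.$$
Since $s\ge0$, we get $G\le p(b-1)$. By (2) and $b-2p\ge b-1$, we get $s\le2\alpha(b-1)$. The bound on $f_0$ follows, and $f_1\ge(1-2\alpha)bp\ge0.45$.

For part 3, the upper constraint at input 1 and output 1 reads $(1+b\delta)f_1\le b(b+\delta)f_0$. Hence $s\ge\delta(b^2-1)f_1/(b+\delta)\ge\delta(b-1)f_1$. ∎

Pinsker's inequality, with relative entropy bounded by $\chi^2$, gives
$$D_{TV}\bigl(\mathrm{Bern}(q)^m,\mathrm{Bern}(p)^m\bigr)^2\le\frac{m(q-p)^2}{2p(1-p)}.\tag{9}$$
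For $q=p-p\delta$, the right side is $m\delta^2/(2b)$.

*Proof of Theorem 2:* Take $\delta=5\alpha$. No channel meets the hypotheses of both parts 2 and 3 of Lemma 5. So the sample laws under $p$ and $p-p\delta$ are at total variation distance at least $1/2$. Now apply (9). ∎

**Lemma 6:** *Let $p\in(0,1)$, $r\ge4$ and $\phi:\{0,1\}^m\to[0,1]$. Let $f$ be the polynomial $f(q)=\mathbb E_q\phi(Z)$. For $\zeta\in\mathbb C$, put*
$$W_i=\frac{(\zeta-p)(Z_i-p)}{p(1-p)}.$$
*If $|W_i|\le1/r$ and $\mathbb E_p|W_i|^2\le1/(rm)$, then $|f(\zeta)|\le e^2f(p)^{1-1/r}$.*

*Proof:* We have $f(\zeta)=\mathbb E_p[\phi\prod_i(1+W_i)]$ and $\mathbb E_pW_i=0$. By (8), and since $e^z\le1+z+z^2$ for real $|z|\le9/8$,
$$\mathbb E_p|1+W_i|^r\le1+2r^2\,\mathbb E_p|W_i|^2\le e^{2r/m}.$$
The product therefore has $L^r$ norm at most $e^2$. Apply Hölder's inequality. ∎

*Proof of Proposition 4:* Under $\mathrm{Bern}(q)$, the channel has $f_x(q)=\mathbb E_q\phi_x(Z)$, where $\phi_x(z)=K(1|x,z)$. So $f_0$, $f_1$ and $s$ are polynomials of degree at most $m$.

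Take $\alpha_0<1/64$ and put $\delta=64\alpha$. If $m\delta^2/b>0.08$, then $m\gtrsim b/\alpha^2\gtrsim\Psi$, and we are done. Otherwise, (9) and Lemma 5 give $f_1(p-p\delta)\ge1/4$, and then
$$s(p-p\delta)\ge16\alpha(b-1),\qquad s(p)\le2\alpha(b-1),\qquad s(p+p\delta)\ge0.\tag{10}$$
Thus the second difference $s(p-p\delta)-2s(p)+s(p+p\delta)$ is at least $12\alpha(b-1)$. In particular, $m\ge2$.

Suppose that $|s|\le S$ on the disc $|\zeta-p|\le p/\Xi$. If $\delta\Xi\le1/2$, Cauchy's estimates bound the second difference by $2S\sum_{j\ge1}(\delta\Xi)^{2j}\le3S\delta^2\Xi^2$. Hence, in all cases,
$$\delta^2\Xi^2\ge\min\{1/4,\;4\alpha(b-1)/S\}.\tag{11}$$

*Case $\epsilon\le1$.* Lemma 5 gives $\|s\|_0\le b^2-a^2\le8\epsilon$. The expansion
$$s(\zeta)=\sum_{z\in\{0,1\}^m}\bigl(b^2\phi_0(z)-\phi_1(z)\bigr)\zeta^{|z|}(1-\zeta)^{m-|z|}$$
gives $\|s\|_\tau\le8\cosh^m\tau\le8e^{m\tau^2/2}$.

Put $\Lambda=\ln(e/\epsilon)\ge1$ and $\tau_1=\sqrt{2\Lambda/m}$. Then $\|s\|_{\tau_1}\le8\epsilon e^{2\Lambda}$. By the three-circles theorem, $\|s\|_\tau\le8\epsilon e^{\tau\sqrt{2m\Lambda}}$ for $\tau\le\tau_1$. By Bernstein's inequality, $\|s\|_\tau\le8\epsilon e^{m\tau}$ for all τ.

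Take $\Xi=\min\{m,\sqrt{2m\Lambda}\}$. By (7), $\tau(\zeta)\le1/\Xi$ on the disc, so we may take $S=8e\epsilon$. Since $b-1\ge\epsilon$, inequality (11) gives $\Xi^2\gtrsim1/\alpha$. This yields both $m\gtrsim\alpha^{-1/2}$ and $m\gtrsim1/(\alpha\Lambda)$.

*Case $\epsilon>1$.* Here $b-1\ge0.63b$. First suppose that $\alpha\ge a$. Lemma 5 gives $b^2f_0(p)\le3b\alpha$, while (10) gives $b^2f_0(p-p\delta)\ge10b\alpha$. The likelihood ratio of the samples under $p-p\delta$ and $p$ is at most $(1+\delta/b)^m$. Hence $m\delta/b\ge\ln(10/3)$, that is,
$$m\gtrsim b/\alpha\qquad\text{if }\alpha\ge a.\tag{12}$$

Next, for any $\alpha\le\alpha_0$, take $r=4\epsilon$ and $\Xi=\max\{r,\sqrt{rm/b}\}$. Since $p\le1/2$ and $p(1-p)=bp^2$, Lemma 6 applies throughout the disc. As $a(p+2\alpha)\ge e^{-r}$, it gives $|f_0|\le e^3a(p+2\alpha)$ and $|f_1|\le e^2$ there. So we may take $S\asymp b(a+\alpha)$, and (11) becomes
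$$\max\{r^2,\;rm/b\}\ge\frac{c_1}{\alpha(a+\alpha)}$$
for an absolute constant $c_1>0$.

If the maximum is $rm/b$, then
$$m\gtrsim\frac b{\epsilon\,\alpha(a+\alpha)}.\tag{13}$$
Otherwise, $r^2\alpha(a+\alpha)\ge c_1$. When $\alpha<a$, the left side is at most $32\epsilon^2e^{-\epsilon}\alpha\le18\alpha$, which is impossible if we take $\alpha_0<c_1/18$. So $\alpha\ge a$, and
$$\frac b{r\alpha(a+\alpha)}\le\frac b{\sqrt{c_1\alpha(a+\alpha)}}\le\frac b{\sqrt{c_1}\,\alpha}.$$
Now (12) implies (13), which therefore always holds.

Finally, when $\alpha<a$, (13) gives $m\gtrsim b^2/(\epsilon\alpha)\ge b/\alpha$. Together with (12), this proves $m\gtrsim\Psi$. ∎

## Appendix F: Proof of Theorem 3

In this appendix, set $a=0$, $p=1/b$ and $v_y=\ell_y/b$, and define $g$ with this $p$.

*Upper bound.* As in Lemma 1, the inequality $\ell_y+c\le bP(\ell_y+c)$ holds whenever $c\ge\frac b{b-1}g(q_y)$. Run Mechanism A with $J=\lceil4b/(b-1)\rceil$ and $u=\eta\in(\alpha/(4J),\alpha/(2J)]$, so that $\gamma=0$. By (5), it is prior-free ε-PML. Under $P_0$ it has $d_y\le\alpha$, and the proof of Lemma 2 applies unchanged. The number of samples is $O_\epsilon(1/(Lu^2))$, as required.

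*Lower bound.* Let $P_0=\mathrm{Bern}(p)$, $M(1|0)=0$ and $M(1|1)=\theta:=1-1/b$. This channel satisfies ε-PML for $P_0$. An emulation has $f_0(p)\le\alpha$ and $f_1(p)\ge(1-\alpha)\theta$.

Put $\delta=3be^3\alpha/\theta$, $q=p-p\delta$ and $r=\ln(1/\alpha)$. Privacy under $\mathrm{Bern}(q)$ implies $\delta f_1(q)\le bf_0(q)$.

Suppose that $m\le c_\epsilon/(\alpha^2r)$, with $c_\epsilon>0$ sufficiently small. For small α, Lemma 6 applies at $\zeta=q$ and gives $f_0(q)\le e^3\alpha$. Also, (9) gives $f_1(q)\ge\theta/2$. Then $\frac32be^3\alpha\le be^3\alpha$, a contradiction. ∎

## Appendix G: Proofs of Theorem 4 and Remark 1

*Theorem 4.* Choose a channel $M$ that satisfies ε-LIP for $P_0$ and has distortion at most $D^*(P_0)+\Delta$. Run Mechanism A with the parameters of Proposition 1 for $\alpha=\Delta$. It is prior-free and uses $O_\epsilon(1/\Delta)$ samples.

If $D_{TV}(P,P_0)\le\Delta$, then $|q_y-p|\le\Delta$. By (3) and (9),
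$$0\le\beta_y-\beta_*\le\eta+\kappa(q_y)^2\le\eta+\frac{2n\Delta^2}{p(1-p)}=O_\epsilon(\Delta).$$
Expression (4) is $O_\epsilon(1)$-Lipschitz in $(\beta_y,\bar\beta)$, and it equals $\ell_y$ at $(\beta_*,\beta_*)$. So $|f_y-\ell_y|=O_\epsilon(\Delta)$ uniformly, and the distortion under $P$ is at most $D^*(P_0)+O_\epsilon(\Delta)$.

Now let $W$ satisfy ε-LIP for $P$, and put $c=\Delta/p$. By Lemma 1 with the two priors exchanged, $(W+c\,PW)/(1+c)$ satisfies ε-LIP for $P_0$. Hence $D^*(P_0)\le D^*(P)+\Delta+\Delta/p$. ∎

*Remark 1.* Conditioning on one $Z_i$ changes the law of one bit. That bit can affect its block's vote only if the other bits sum to $\nu-1$ or ν. Since $\nu/n\to p$, Stirling's formula bounds this probability by $O_\epsilon(n^{-1/2})$, uniformly in $q_y$. The output density therefore changes by $O_\epsilon(n^{-1/2})=O_\epsilon(\sqrt\alpha)$. By (4), the unconditional density is at least $u>a/16$. So the ratio of the two densities is $1+O_\epsilon(\sqrt\alpha)$. ∎
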